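# A short proof of the mollification theorem for stationary-increment harmonizable stable processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoang and Spodarev showed that smoothing the path of a stationary-increment harmonizable $\alpha$-stable process produces a stationary real harmonizable stable process with finite control measure. We give a short proof which treats all $\alpha\in(0,2)$ at once and needs only the linearity and the characteristic function of the stable integral. One application of Jensen's inequality, combined with the strong law of large numbers, gives both the integrability of the paths and the representation of the smoothed process. The only decay required of the mollifier is a finite first absolute moment, and this condition is shown to be necessary.

*Keywords:* Fourier analysis, fractional stable motion, harmonizable process, mollifier, path integrability, stable process, stochastic Fubini theorem

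## 1. Introduction

A real-valued process $X=\{X(t):t\in\mathbb R\}$ is a *stationary-increment harmonizable symmetric $\alpha$-stable ($S\alpha S$) motion*, $0<\alpha<2$, if

$$
X(t)=Re\left(\int_{\mathbb R}(e^{itx}-1)\Psi(x)\,M_\alpha(dx)\right),\qquad t\in\mathbb R. \tag{1}
$$

Here $M_\alpha$ is a complex isotropic $S\alpha S$ random measure with Lebesgue control measure, and $\Psi\in L^\alpha(\mathbb R,\min(1,|x|^\alpha)dx)$ is real-valued. The best known example is the real harmonizable fractional stable motion (HFSM), for which $\Psi(x)=|x|^{-H-1/\alpha}$ with $H\in(0,1)$.

The lack of ergodicity makes inference for these processes difficult. Ayache [1] estimates the parameters of an HFSM from wavelet transforms of its path. Hoang and Spodarev [5, Theorem 1] show that the convolution of $X$ with a suitable kernel, the mollifier, is a stationary real harmonizable process. The periodogram method of [6] then applies, and all estimators in [5] rest on this theorem.

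The theorem requires two things: the paths must be integrable against the mollifier, and the time integral must commute with the stable integral. The obstacle is that $X(t)$ has no mean for $\alpha\le1$. The proof in [5] invokes Samorodnitsky's characterization of path integrability [11, Theorem 3.3]. It checks the three different criteria for $\alpha<1$, $\alpha=1$ and $\alpha>1$ by means of asymptotics of $\alpha$-sine transforms, and then applies the stochastic Fubini theorem [11, Theorem 4.1].

Other available tools need further theory or further assumptions. The growth bounds of Ayache and Boutard [2] use wavelet and LePage series and require a smooth $\Psi$. Stochastic Fubini theorems without moment assumptions have been obtained from semimartingale theory [9, Chapter IV], by reduction to $L^1$-valued random measures [8], and by separating small and large jumps [4, Lemma 2.1]. The short pathwise argument in [13, Proposition 4.1] assumes a Lévy measure with finite first absolute moment, which excludes stable laws.

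Our proof uses none of these results. It is closest to that of Dalang and Humeau [3, Theorem 4.3], who interchange the two integrals by sampling the process at i.i.d. times and applying the law of large numbers; compare also [12, Section 11.4]. They assume that the paths are integrable, and they identify the limit through an isomorphism theorem of Rajput and Rosiński [10]. We use the same sampling, but identify the limit by a variance estimate. The same estimate also proves integrability once the samples are multiplied by independent Gaussian variables.

Gaussian multipliers are a classical device, familiar from the theorems of Sazonov and Minlos. They are combined with the law of large numbers in the proof of Schoenberg's theorem in [7]. The dominated Fubini statement that we arrive at (Lemma 1) is also of a known type. The contribution of this note is its short joint proof with path integrability, and the observation that nothing more is needed for the mollification theorem.

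Section 2 recalls the facts on stable integrals that we use. Section 3 states the theorem and compares its hypotheses with those of [5], and Section 4 concludes. The complete proof is in Appendix A. Appendix B, which is not needed for that proof, shows that the condition on the mollifier is optimal.

## 2. Preliminaries

For a measurable $f:\mathbb R\to\mathbb C$ and $p>0$, write $\|f\|_p=(\int_{\mathbb R}|f(x)|^pdx)^{1/p}$. The Sobolev space $W^{k,p}(\mathbb R)$ consists of the functions whose weak derivatives of orders $0,\dots,k$ belong to $L^p(\mathbb R)$. For $k\geq 1$ we identify its elements with their continuous representatives. The Fourier transform and its inverse are normalized as

$$
\mathcal Fv(x)=\int_{\mathbb R}e^{itx}v(t)\,dt,\qquad \mathcal F^{-1}w(t)=\frac1{2\pi}\int_{\mathbb R}e^{-itx}w(x)\,dx.
$$

Let $M_\alpha$ be defined on $(\Omega,\mathcal A,\mathbb P)$. For $f\in L^\alpha(\mathbb R)$ put $I(f)=Re\left(\int_{\mathbb R}f(x)M_\alpha(dx)\right)$. By the construction of the stable integral [12, Sections 6.2 and 6.3], we have $I(af+bg)=aI(f)+bI(g)$ a.s. for real $a,b$, and

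$$
\mathbb E\left[e^{iI(f)}\right]=\exp\{-\lambda_\alpha\|f\|_\alpha^\alpha\},\qquad \lambda_\alpha=\frac1{2\pi}\int_0^{2\pi}|\cos x|^\alpha dx. \tag{2}
$$

A process is *measurable* if it is jointly measurable in $(t,\omega)$. By (2) and dominated convergence, the process (1) is continuous in probability, so it has a measurable version.

### 2.1. Stationary real harmonizable $S\alpha S$ processes

A *stationary real harmonizable $S\alpha S$ process with finite control measure $\tilde m$* has the form $Re\left(\int_{\mathbb R}e^{isx}\tilde M_\alpha(dx)\right)$, $s\in\mathbb R$, where $\tilde M_\alpha$ is a complex isotropic $S\alpha S$ random measure with control measure $\tilde m$.

For $\varphi\in L^\alpha(\mathbb R)$, the process $U(s)=I(e^{is\,\cdot}\varphi)$ is of this form, with $\tilde M_\alpha(A)=\int_A\varphi\,dM_\alpha$ and $\tilde m(dx)=|\varphi(x)|^\alpha dx$. Its finite-dimensional distributions can be read off from (2):

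$$
\mathbb E\left[\exp\Big\{i\sum_{k=1}^na_kU(s_k)\Big\}\right]=\exp\left\{-\lambda_\alpha\int_{\mathbb R}\Big|\sum_{k=1}^na_ke^{is_kx}\Big|^\alpha\tilde m(dx)\right\}.
$$

The right-hand side is unchanged by a common shift of $s_1,\dots,s_n$, which confirms stationarity.

## 3. Mollifier

Given a measurable process (1) and a real function $v$, the *mollified process* is the pathwise Lebesgue integral

$$
\tilde X(s)=\int_{\mathbb R}X(t)v(t-s)\,dt,\qquad s\in\mathbb R. \tag{3}
$$

The next result is [5, Theorem 1] under a weaker hypothesis on the mollifier. It is proved in Appendix A.

**Theorem 1.** *Let $w\in L^1(\mathbb R)$ be real, even and continuous with $w(0)=0$, and let $v=\mathcal F^{-1}w$. Suppose that $w\in W^{3,1}(\mathbb R)$ or, more generally, that*

$$
\int_{\mathbb R}(1+|t|)\,|v(t)|\,dt<\infty. \tag{4}
$$

*Let $X$ be a measurable process of the form (1) with $\alpha\in(0,2)$. Then $w\Psi\in L^\alpha(\mathbb R)$, and for every $s\in\mathbb R$,*

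$$
\int_{\mathbb R}|X(t)|\,|v(t-s)|\,dt<\infty\quad a.s., \tag{5}
$$

$$
\tilde X(s)=Re\left(\int_{\mathbb R}e^{isx}w(x)\Psi(x)\,M_\alpha(dx)\right)\quad a.s. \tag{6}
$$

*In particular, $\tilde X$ is a stationary real harmonizable $S\alpha S$ process, and its control measure $\tilde m(dx)=|w(x)\Psi(x)|^\alpha dx$ is finite.*

Condition (4) cannot be relaxed, as we show in Appendix B.

**Theorem 2.** *Let $\alpha\in(0,2)$ and $w\in L^1(\mathbb R)$, and suppose that $v=\mathcal F^{-1}w$ violates (4). Then there is a measurable process (1) with $\int_{\mathbb R}|X(t)|\,|v(t)|\,dt=\infty$ a.s.*

**Remark 1.** In [5] it is also assumed that $w\in L^2(\mathbb R)$ and that $w(x)=O(|x|)$ at the origin. We use neither assumption.

The Sobolev hypothesis is printed there as $w\in W^{1,3}(\mathbb R)$. The text preceding that theorem and its proof show that three derivatives in $L^1$ are meant, which is $W^{3,1}(\mathbb R)$ in our notation. One derivative in $L^3$ would not suffice. Indeed, $w(x)=|x|e^{-|x|}$ would then meet all hypotheses, whereas

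$$
v(t)=\frac{1-t^2}{\pi(1+t^2)^2}
$$

violates (4). By Theorem 2, every mollifier for which (3) is well defined for all processes (1) satisfies (4). Thus Theorem 1 covers the intended statement of [5], as well as every mollifier for which the literal statement is true.

**Remark 2.** If $w\in W^{3,1}(\mathbb R)$, then $|v(t-s)|\le C(1+|s|)^3(1+|t|)^{-3}$. The proof of (5) also gives $\int_{\mathbb R}|X(t)|(1+|t|)^{-3}dt<\infty$ a.s. Hence, outside a single null set, (3) converges absolutely for all $s$ and is continuous in $s$.

For HFSMs, [5, Corollary 2] uses the functions $w(x)=|x|^pe^{-|x|^q}$ with $p,q\ge1$. These lie outside $W^{3,1}(\mathbb R)$ when $p<2$, but our argument still applies.

**Corollary 1.** *If $X$ is a measurable real HFSM and $w(x)=|x|^pe^{-|x|^q}$ with $p,q\ge1$, then all conclusions of Theorem 1 hold.*

*Proof.* The function $w$ is absolutely continuous, and $w'$ is integrable and of bounded variation. Hence $|v(t)|\le C(1+|t|)^{-2}$. Fix $\gamma\in(H,1)$ and note that

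$$
|e^{itx}-1|\le2\min(1,|tx|)^\gamma\le2(1+|t|)^\gamma\min(1,|x|)^\gamma .
$$

The proof of Theorem 1 therefore goes through with $\rho(t)=(1+|t|)^\gamma|v(t-s)|$ and $g(x)=2\min(1,|x|)^\gamma|x|^{-H-1/\alpha}$. Here $\rho\in L^1(\mathbb R)$ because $\gamma<1$, and $g\in L^\alpha(\mathbb R)$ because $0<H<\gamma$. $\square$

## 4. Conclusion

The mollification theorem holds because the kernel of $X(t)v(t-s)$ is bounded by an integrable function of time multiplied by an $\alpha$-integrable function of frequency. After random sampling of time, second moments can be taken on the side of the kernel, where they exist for every $\alpha$. This removes the three cases, the $\alpha$-sine transforms and both theorems quoted from [11]. No series representation or jump decomposition takes their place. The resulting condition (4) on the mollifier is exact for the class (1).

## Appendix A. Proof of Theorem 1

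**Lemma 1.** *Let $(t,x)\mapsto f_t(x)\in\mathbb C$ be measurable, and suppose that*

$$
|f_t(x)|\le\rho(t)g(x),\qquad t,x\in\mathbb R, \tag{A.1}
$$

*for some non-negative $\rho\in L^1(\mathbb R)$ and $g\in L^\alpha(\mathbb R)$. Let $Y$ be a measurable process with $Y(t)=I(f_t)$ a.s. for each $t$. Then $\bar f(x)=\int_{\mathbb R}f_t(x)\,dt$ belongs to $L^\alpha(\mathbb R)$, and almost surely*

$$
\text{(i)}\quad\int_{\mathbb R}|Y(t)|\,dt<\infty,\qquad\qquad\text{(ii)}\quad\int_{\mathbb R}Y(t)\,dt=I(\bar f).
$$

*Proof.* After adding $e^{-|t|}$ to $\rho$ and moving a constant factor into $g$, we may assume that $\rho$ is a strictly positive probability density. Then $|\bar f|\le g$, so $\bar f\in L^\alpha(\mathbb R)$.

On a second probability space $(\Omega',\mathcal A',\mathbb P')$, take independent random variables $T_1,G_1,T_2,G_2,\dots$, where each $T_k$ has density $\rho$ and each $G_k$ is standard normal. Put

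$$
Y_k=\frac{Y(T_k)}{\rho(T_k)},\qquad F_k(x)=\frac{f_{T_k}(x)}{\rho(T_k)}.
$$

Then $|F_k(x)|\le g(x)$ and $\mathbb E'F_k(x)=\bar f(x)$. The $Y_k$ are measurable on $\Omega\times\Omega'$. For fixed $\omega$ they are i.i.d. under $\mathbb P'$, and for fixed $\omega'$ we have $Y_k=I(F_k)$ $\mathbb P$-a.s.

Let $F(\omega',x)$ be any measurable function with $F(\omega',\cdot)\in L^\alpha(\mathbb R)$ and $\mathbb E'|F(x)|^2\le\varepsilon^2g(x)^2$ for all $x$, where $\varepsilon\geq 0$. Since $\alpha<2$, Jensen's inequality gives $\mathbb E'|F(x)|^\alpha\le\varepsilon^\alpha g(x)^\alpha$. By (2) and the inequality $1-e^{-y}\le y$,

$$
\mathbb E'\,\mathbb E\,[1-\cos I(F)]\le\lambda_\alpha\int_{\mathbb R}\mathbb E'|F(x)|^\alpha dx\le K\varepsilon^\alpha,\qquad K=\lambda_\alpha\|g\|_\alpha^\alpha. \tag{A.2}
$$

We apply (A.2) twice. Each time $I(F)$ is given by a jointly measurable expression in $(\omega,\omega')$, so $\mathbb E$ and $\mathbb E'$ may be interchanged.

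(i) For $\varepsilon>0$ take $F=\varepsilon n^{-1/2}\sum_{k=1}^nG_kF_k$. Then $\mathbb E'|F(x)|^2=\varepsilon^2\mathbb E'|F_1(x)|^2\le\varepsilon^2g(x)^2$ and $I(F)=\varepsilon n^{-1/2}\sum_{k=1}^nG_kY_k$. Integrating out the $G_k$ in (A.2) gives

$$
\mathbb E\,\mathbb E'\left[1-\exp\Big\{-\frac{\varepsilon^2}{2n}\sum_{k=1}^nY_k^2\Big\}\right]\le K\varepsilon^\alpha.
$$

For each $\omega$, the strong law of large numbers for non-negative variables shows that $n^{-1}\sum_{k=1}^nY_k^2$ converges $\mathbb P'$-a.s. to $Q(\omega)=\mathbb E'Y_1^2\in[0,\infty]$. By bounded convergence,

$$
\mathbb P(Q=\infty)\le\mathbb E\left[1-e^{-\varepsilon^2Q/2}\right]\le K\varepsilon^\alpha.
$$

Letting $\varepsilon\to0$ shows that $Q<\infty$ a.s. Hence $\int_{\mathbb R}|Y(t)|\,dt=\mathbb E'|Y_1|\le Q^{1/2}<\infty$ a.s.

(ii) For $u\in\mathbb R$ take $F=u\left(n^{-1}\sum_{k=1}^nF_k-\bar f\right)$. The $F_k(x)$ are i.i.d. with mean $\bar f(x)$, so $\mathbb E'|F(x)|^2\le u^2g(x)^2/n$. Thus (A.2) gives

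$$
\mathbb E\,\mathbb E'[1-\cos(uD_n)]\le K|u|^\alpha n^{-\alpha/2},\qquad D_n=\frac1n\sum_{k=1}^nY_k-I(\bar f).
$$

By (i) and the strong law, for almost every $\omega$ the variables $D_n$ converge $\mathbb P'$-a.s. to $D=\int_{\mathbb R}Y(t)\,dt-I(\bar f)$. Bounded convergence yields $\mathbb E\cos(uD)=1$ for all $u$. The characteristic function of $D$ is therefore identically $1$, and $D=0$ a.s. $\square$

*Proof of Theorem 1.* If $w\in W^{3,1}(\mathbb R)$, three integrations by parts give $2\pi(1+|t|^3)|v(t)|\le\|w\|_1+\|w'''\|_1$, which implies (4). So assume (4). The function $v$ is real because $w$ is real and even. Moreover, $\mathcal Fv=w$ everywhere by Fourier inversion.

Fix $s\in\mathbb R$ and set

$$
Y(t)=X(t)v(t-s),\qquad f_t(x)=(e^{itx}-1)\Psi(x)v(t-s).
$$

Since $|e^{itx}-1|\le\min(2,|tx|)\le2(1+|t|)\min(1,|x|)$, the bound (A.1) holds with

$$
\rho(t)=(1+|t|)\,|v(t-s)|,\qquad g(x)=2\min(1,|x|)\,|\Psi(x)|.
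$$

Here $\rho\in L^1(\mathbb R)$ by (4), and $g\in L^\alpha(\mathbb R)$ is exactly the assumption on $\Psi$. Finally,

$$
\bar f(x)=\Psi(x)\int_{\mathbb R}(e^{itx}-1)v(t-s)\,dt=\left(e^{isx}w(x)-w(0)\right)\Psi(x)=e^{isx}w(x)\Psi(x).
$$

Lemma 1 now gives $w\Psi\in L^\alpha(\mathbb R)$, (5) and (6). The last assertion follows from Section 2.1 with $\varphi=w\Psi$. $\square$

## Appendix B. Proof of Theorem 2

Since $v$ is bounded and violates (4), we have $\int_{\mathbb R}|tv(t)|\,dt=\infty$. Choose $1\le r_k\uparrow\infty$ such that $\int_{-r_k}^{r_k}|tv(t)|\,dt\ge4^k$. Define $\Psi\ge0$ by $\Psi(0)=0$ and

$$
|x\Psi(x)|^\alpha=\sum_{k=1}^\infty2^{-\alpha k}r_k\,\mathbf 1\{|x|\le1/r_k\},\qquad x\ne0.
$$

The right-hand side is integrable, so $\Psi\in L^\alpha(\mathbb R,\min(1,|x|^\alpha)dx)$.

Let $X$ be a measurable version of (1), and put $\sigma(t)=\|(e^{it\,\cdot}-1)\Psi\|_\alpha$. We have $|e^{iy}-1|\ge|y|/2$ for $|y|\le1$. Integrating only over $|x|\le1/r_k$ therefore gives $\sigma(t)\ge2^{-k-1}|t|$ for $|t|\le r_k$. Consequently,

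$$
\int_{\mathbb R}\sigma(t)|v(t)|\,dt\ge\sup_k\,2^{-k-1}4^k=\infty.
$$

Suppose that, for some $N\in\mathbb N$, the event $A=\{\int_{\mathbb R}|X(t)|\,|v(t)|\,dt\le N\}$ has positive probability. By (2), the variables $X(t)/\sigma(t)$, $t\ne0$, share one atomless law. Hence there is $c>0$ such that $\mathbb P(|X(t)|\le c\sigma(t))\le\mathbb P(A)/2$ for all $t\ne0$. It follows that $\mathbb E[|X(t)|\mathbf 1_A]\ge c\sigma(t)\mathbb P(A)/2$. By Tonelli's theorem,

$$
N\ge\int_{\mathbb R}\mathbb E\left[|X(t)|\mathbf 1_A\right]|v(t)|\,dt\ge\frac{c\,\mathbb P(A)}2\int_{\mathbb R}\sigma(t)|v(t)|\,dt=\infty,
$$

which is a contradiction. $\square$
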